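# The propensity score and the imputation model determine the causal effect: a reverse null paradox for missing confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

When a confounder is missing at random, analysts often impute it from a regression on treatment, outcome and the other covariates, and then adjust with a logistic propensity score. This appears to leave the outcome unmodeled. Evans et al. (2020) warned that such working models restrict the rest of the likelihood. We ask exactly which distributions satisfy both models, and find that the two models determine the causal effect. If a continuous confounder follows a canonical main-effects imputation model, a logistic propensity score is correct exactly when treatment shifts the outcome distribution by a constant. For a binary outcome that constant must be zero, so both models can be correct only if treatment has no effect. For an outcome with $J$ values, the null is forced exactly when the confounder has at least $2J$ values. We also determine which common propensity models can coexist with normal imputation. Finally, we parametrize the normal–logistic model completely and derive its efficiency bound. Unless the outcome regression is normal and linear, the bound stays finite as the proportion of complete cases tends to zero.

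## 1 Introduction

An observational study with an incompletely recorded confounder needs two adjustments, one for the missing values and one for confounding. Multiple imputation followed by propensity score weighting is a standard way to make both. Seaman and White (2014) proved that it is consistent when the imputation and propensity models are both correct. Nguyen and Stuart (2023) extended the argument under the same hypothesis, and D'Agostino McGowan (2025) gave rules for specifying the imputation model. The same pair of models defines one of the four submodels in the multiply robust method of Williamson et al. (2012).

Working models can conflict. Meng (1994) and Bartlett et al. (2015) studied conflicts between an imputation model and an analysis model. Evans et al. (2020) pointed out that the imputation model and the propensity score both describe an association between treatment and the missing confounder. They argued that the two are not variation independent, and proposed a doubly robust estimator that does not rely on this submodel. Levis et al. (2024) avoided the difficulty by factorizing the likelihood differently.

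To our knowledge, no one has asked what the submodel contains. If the imputation model and the propensity score are both correct, which outcome distributions, and which causal effects, remain possible?

In this paper we answer that question for the models in routine use. With a continuous confounder, the only possible effect is a constant shift, given by a ratio of the coefficients of the two nuisance models. For many outcomes the shift must be zero. This reverses the null paradox of Robins and Wasserman (1997), in which standard models cannot all be correct under the null. Here they can be correct *only* under the null. We find the exact boundary of this phenomenon, show how far it extends to other working models, and compute the efficiency bound when nonzero effects are possible.

Two ingredients are known. Our starting identity is Tweedie's formula (Efron, 2011), applied in each treatment arm. The simplest case of the paradox, with a binary outcome and linear predictors, is an instance of the non-collapsibility of logistic regression (Guo and Geng, 1995). Stanghellini and Doretti (2019) give exact relations between marginal and conditional logistic slopes when the omitted variable is binary. In our problem the omitted variable is the outcome, and its distribution is arbitrary. Our contribution is the description of the resulting causal model, the sharp thresholds, and the efficiency and identification theory. Proofs are in the supplementary materials.

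## 2 Preliminaries

### 2.1 Full Data Setting

Let $A$ be a binary treatment and $Y$ a real outcome, with integrable potential outcomes $Y_0$ and $Y_1$. The confounders are a scalar $L$ and a vector $C$. Write $p(l,c)=\operatorname{pr}(A=1\mid L=l,C=c)$ and $\omega=p/(1-p)$.

**Assumption 1.** $Y=Y_A$.

**Assumption 2.** $A\perp Y_a\mid L,C$ for $a=0,1$.

**Assumption 3.** $0<p(L,C)<1$.

The conditional effect is $\tau(l,c)=E[Y_1-Y_0\mid L=l,C=c]$, and the effect of treatment on the treated is $E[\tau(L,C)\mid A=1]$. By *the null* we mean that $Y_1$ and $Y_0$ have the same distribution given $(L,C)$. Conditional statements are understood to hold almost everywhere.

### 2.2 Missing Data Setting

We observe $(Y,A,C,R,RL)$, where $R$ indicates that $L$ was recorded.

**Assumption 4.** $\pi=\operatorname{pr}(R=1\mid A,Y,C)>0$.

**Assumption 5.** $R\perp L\mid A,Y,C$.

Let $t$ be the distribution of $L$ given $(A,Y,C)$. Our basic imputation model is

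$$
t(dl\mid a,y,c)\ \propto\ \exp\{(\gamma_1a+\gamma_2y)l\}\,B(dl\mid c),\qquad \gamma_2\neq0, \tag{1}
$$

with an unspecified baseline measure $B$. This is an odds ratio model in the sense of Chen (2007), and it includes main-effects linear, logistic and Poisson regression. We exclude $\gamma_2=0$ because $L$ would then need no adjustment. We call $L$ *continuous* if $B(\cdot\mid c)$ has a density that is positive on an open interval $D_c$ and zero elsewhere. The leading example is

$$
L\mid A,Y,C\ \sim\ N(\phi_0+\phi_1A+\phi_2Y+\phi_3^TC,\ \sigma^2),\qquad \phi_2\ne0, \tag{2}
$$

for which $\gamma_j=\phi_j/\sigma^2$.

Our basic propensity model is

$$
\operatorname{logit}p(L,C)=\lambda_0(C)+\lambda_1L. \tag{3}
$$

Its *main-effects* version has $\lambda_0(C)=\lambda_0+\lambda_2^TC$. Neither (1) nor (3) is presented as a model for the outcome. We define

$$
\delta=\frac{\lambda_1-\gamma_1}{\gamma_2},\qquad\text{which under (2) equals}\qquad \frac{\sigma^2\lambda_1-\phi_1}{\phi_2}. \tag{4}
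$$

## 3 Reparametrization

We first assume only the imputation model.

**Result 1.** *Suppose that (1) holds and $L$ is continuous. Then $p(\cdot,c)$ has a real-analytic version on $D_c$, and for $l$ and $l+z$ in $D_c$,*

$$
\frac{E[e^{z\gamma_2Y_1}\mid L=l,C=c]}{E[e^{z\gamma_2Y_0}\mid L=l,C=c]}=e^{-\gamma_1z}\,\frac{\omega(l+z,c)}{\omega(l,c)}. \tag{5}
$$

*In particular,*

$$
\tau(l,c)=\frac{\partial_l\operatorname{logit}p(l,c)-\gamma_1}{\gamma_2}. \tag{6}
$$

*Under (2), take any $\lambda_0(\cdot)$ and $\lambda_1$, and let $r=\operatorname{logit}p(L,C)-\lambda_0(C)-\lambda_1L$ be the error of model (3). Then*

$$
\big|E[\tau(L,C)\mid A,Y,C]-\delta\big|\le\frac{\sigma}{|\phi_2|}\,E[r^2\mid A,Y,C]^{1/2}. \tag{7}
$$

Thus $p$ and $t$ describe two different associations between $A$ and $L$, and the difference between them is proportional to the causal effect. Both submodels of Evans et al. (2020) require a correct model for the odds ratio of $A$ and $L$ given $C$. Under (1), that is the same as requiring a correct model for $\tau$.

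Inequality (7) shows that the conclusion is stable when (3) holds only approximately. The effect on the treated is within $(\sigma/|\phi_2|)E[r^2\mid A=1]^{1/2}$ of $\delta$. Conversely, effect heterogeneity forces misspecification, because $E[r^2]\ge(\phi_2/\sigma)^2\operatorname{var}\{E[\tau\mid C]\}$.

We can now describe the submodel. Let $X=(1,C^T)^T$.

**Result 2.** *(a) Suppose that (1) holds and $L$ is continuous. The following are equivalent:*

1. *Model (3) holds with slope $\lambda_1$.*
2. *$\tau(L,C)=\delta$.*
3. *Given $(L,C)$, $Y_1$ has the distribution of $Y_0+\delta$.*

*(b) Fix any $(\lambda,\phi,\sigma^2)$ with $\phi_2\ne0$. The distributions that satisfy (2) and the main-effects model (3) are exactly those generated as follows. Draw $(U,C)$ from an arbitrary distribution $F$ with $E|U|<\infty$. Draw $A$ with probability $e(U,C)$, where*

$$
\operatorname{logit}e(U,C)=\zeta^TX+\xi U,\qquad \xi=\lambda_1\phi_2,\qquad 
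\zeta=\begin{pmatrix}\lambda_0+\lambda_1\phi_0+\lambda_1^2\sigma^2/2\\ \lambda_2+\lambda_1\phi_3\end{pmatrix}. \tag{8}
$$

*Set $Y=U+\delta A$, and draw $L$ from (2).*

Part (b) concerns the models used in the simulations of Evans et al. (2020). For an unrestricted real outcome, their parameters are in fact variation independent, and each parameter value is shared by an infinite-dimensional family of distributions. What the models restrict is the causal effect. The average effect, the effect on the treated and every conditional quantile effect all equal $\delta$.

Adding splines or interactions to the imputation model changes only the scale of this restriction. If $\gamma_1a+\gamma_2y$ is replaced by any function $\theta_a(y,c)$, the same proof shows that (3) forces $\theta_1(Y_1,C)$ to have the distribution of $\theta_0(Y_0,C)+\lambda_1$ given $(L,C)$.

## 4 A Reverse Null Paradox

Many outcomes cannot be shifted. Let $S_a(c)$ be the support of $Y$ given $A=a$ and $C=c$.

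**Result 3.** *Each of the following sets of conditions implies the null.*

*(a) Models (1) and (3) hold and $L$ is continuous. With positive probability, $S_0(C)$ and $S_1(C)$ have the same finite lower endpoint or the same finite upper endpoint.*

*(b) The sets $S_0(C)$ and $S_1(C)$ are bounded and have the same two endpoints. For each $c$, $\operatorname{logit}p(l,c)$ is a polynomial in $l$ on some open interval. The imputation model is*

$$
L\mid A=a,Y=y,C=c\ \sim\ N\{\alpha_a(c)+\beta_a(c)y,\ \sigma_a^2(c)\},\qquad \beta_0(c)\beta_1(c)>0.
$$

*(c) The outcome is binary, $\operatorname{pr}(Y=1\mid A=0,C)$ is not constant, and (3) holds. The imputation model is $L=\phi_1A+\phi_2Y+\phi_3(C)+\varepsilon$, where $\phi_2\neq0$ and $\varepsilon$ is independent of $(A,Y,C)$ with an arbitrary distribution.*

Part (a) covers binary and ordinal outcomes. It also covers counts, costs and durations whose support starts at zero in both arms. Part (b) shows that for bounded outcomes the paradox survives polynomials and splines in the propensity score, arbitrary interactions with $C$, and separate imputation in each arm. Part (c) shows that it does not depend on an exponential family.

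A discrete confounder imposes fewer constraints, and there is an exact threshold.

**Result 4.** *Fix a stratum of $C$. Suppose that $Y$ takes the values $y_1<\dots<y_J$, each with positive probability in both arms, where $J\ge2$. Let $K\in\{2,3,\dots,\infty\}$ be the number of support points of $B$.*

*(a) If $K\ge2J$, models (1) and (3) imply the null.*

*(b) If $K<2J$, then for every such $B$ and all coefficients with $0<|\delta|<\min_j(y_{j+1}-y_j)$, some distribution satisfies (1) and (3) and violates the null.*

For a binary outcome, four levels of the confounder suffice to force the null. The supplement of Evans et al. (2020) offers main-effects logistic models with binary $L$ and $Y$ as an example of incompatibility. By part (b), that example lies on the other side of the threshold: a joint distribution exists whenever $0<|\delta|<1$.

The proofs also show what a correct propensity score must look like. For binary $Y$, model (1) implies $\operatorname{logit}\operatorname{pr}(Y_a=1\mid l,c)=\nu_a(c)+\gamma_2l$ and

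$$
\omega(l,c)=k(c)\,e^{\gamma_1l}\,\frac{1+e^{\nu_1(c)+\gamma_2l}}{1+e^{\nu_0(c)+\gamma_2l}}, \tag{9}
$$

where $k>0$, $\nu_0$ and $\nu_1$ are unrestricted. Using (9) in place of (3) removes the paradox. However, when $L$ is continuous and $\nu_0\neq\nu_1$, the zero and the pole of this fraction, as a function of $e^{\gamma_2l}$, determine $\nu_1$ and $\nu_0$. Away from the null, a correct propensity score then contains the entire outcome regression.

## 5 Other Working Models

We next vary each of the two models, working within a stratum of $C$. Call $p$ and $t$ *compatible* if some distribution of $(A,Y,L)$ has them as its conditionals.

**Result 5.** *Let $t$ be given by (2), and let the outcome be real and otherwise unrestricted.*

*(a) A polynomial or polynomial spline for $\operatorname{logit}p$ is compatible with $t$ if and only if it is a single polynomial $\lambda_0+\lambda_1l+\lambda_{11}l^2$ with $2\sigma^2|\lambda_{11}|<1$.*

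*(b) The probit model $p=\Phi(\lambda_0+\lambda_1l)$ is compatible with $t$ if and only if $\sigma|\lambda_1|<1$.*

*(c) The complementary log-log model $p=1-\exp(-e^{\lambda_0+\lambda_1l})$ is compatible with $t$ if and only if $\lambda_1=0$.*

Whenever these models are compatible, (6) gives the effect that they impose.

One might hope that an entirely different imputation model would leave the outcome free. The next result shows that a sufficiently informative imputation model must either exclude some outcome distributions or dictate the effect. Let $Y$ take values in a Borel set $\mathcal Y$, and write $t_{ay}=t(\cdot\mid a,y)$. Say that $(p,t)$ *leaves arm $a$ free* if every finitely supported distribution on $\mathcal Y$ is the distribution of $Y$ given $A=a$ under some joint distribution with conditionals $p$ and $t$.

**Result 6.** *Suppose that, for $a=0,1$, the map $\mu\mapsto\int t_{ay}\,\mu(dy)$ is one-to-one on finite measures. Then $(p,t)$ leaves both arms free if and only if there is a Borel bijection $g$ of $\mathcal Y$ such that*

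$$
t_{1,g(y)}(dl)\ \propto\ \omega(l)\,t_{0y}(dl)\qquad\text{for every }y.
$$

*In that case, under every joint distribution with these conditionals, $Y_1$ has the distribution of $g(Y_0)$ given $L$. If $t$ leaves both arms free for every slope in (3), then $\{t_{0y}:y\in\mathcal Y\}$ is closed under exponential tilting.*

Exponential families are therefore more than a convenient special case. They, and unions of them, are the only such imputation models that can leave both arms free for every logistic slope. For a binary outcome, $g$ is the identity or the swap $y\mapsto1-y$, whatever the form of $p$ and $t$.

## 6 Efficient Inference

Let $\mathcal M$ be the model of Result 2(b), with $F$ and $\pi$ unrestricted. Its efficiency bound measures how much the two working models assume. We use the parameters $(\delta,\zeta,\vartheta)$, where $\vartheta=(\phi,\sigma^2)$, so that $\xi=\phi_2(\phi_1+\delta\phi_2)/\sigma^2$.

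Suppose that $(U,C)$ has finite fourth moments and that $E[XX^T]$ is nonsingular. Suppose also that $U$ given $C$ has an absolutely continuous density $f(u\mid c)$ with $E[(\partial_u\log f)^2]<\infty$. The location score among the treated is

$$
s(u,c)=-\partial_u\log\{f(u\mid c)\,e(u,c)\}.
$$

Give functions of $(U,C)$ the norm $\|k\|^2=E[e(1-e)k^2]$. In this norm, let $V$ be the squared distance from $U$ to the span of $X$, and write

$$
s=a^TX+bU+s^\perp
$$

with $s^\perp$ orthogonal to $(X,U)$. Let $S_t$ be the score for $\vartheta$ in (2), and put

$$
I_0=\|s^\perp\|^2,\qquad \kappa=\phi_2^2/\sigma^2,\qquad \dot\xi=\partial\xi/\partial\vartheta,\qquad v=\dot\xi^T\,E[RS_tS_t^T]^{-1}\,\dot\xi .
$$

An estimator can be computed in three steps.

1. Fit (2) to the complete cases. Fit the logistic model by maximizing its log likelihood, averaged over the fitted imputation distribution wherever $L$ is missing. Obtain starting values from (4) and (8).
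2. Choose a finite vector $h(u,c)$ of bounded functions with two bounded derivatives in $u$, such that $(X,U,h)$ are linearly independent. With $U=Y-\delta A$, stack $(A-e)(X^T,U,h^T)^T$ and $RS_t$ into a vector $G$.
3. Take one Gauss–Newton step for the optimally weighted generalized method of moments based on $G$.

No inverse probability weights and no model for $\pi$ are used.

**Result 7.** *(a) The semiparametric efficiency bound for $\delta$ in $\mathcal M$ is $1/I$, where*

$$
I=I_0+\frac{(b+\kappa)^2}{v+1/V}>0. \tag{10}
$$

*The term $I_0$ does not depend on $\pi$. It is zero if and only if $Y$ given $(A,L,C)$ follows a main-effects normal linear regression with constant variance.*

*(b) Let $I_h$ be (10) with $s^\perp$ replaced by its projection on the span of $(X,U,h)$. If $I_h>0$, the estimator above satisfies $n^{1/2}(\hat\delta-\delta)\to N(0,1/I_h)$ in distribution. It is efficient when $s$ lies in that span, and $\sup_hI_h=I$.*

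If $\pi$ is replaced by $\epsilon\pi$ and $\epsilon\to0$, the nonparametric bound for the effect on the treated grows at least at the rate $1/\epsilon$. The bound in $\mathcal M$ tends to $1/I_0$, which is finite unless the normal linear outcome model also holds. Indeed, the confounder usually need not be measured at all.

**Result 8.** *Suppose that $L$ is never observed, and drop the additional moment and smoothness conditions of this section. The distribution of $(A,Y,C)$ fails to identify $\delta$ in $\mathcal M$ if and only if, for some $\Delta>0$, $\varsigma>0$ and $\nu$,*

$$
\operatorname{pr}(Y\in dy\mid A=0,C=c)\ \propto\ \exp\{-(y-\nu^Tx)^2/(2\varsigma^2)\}\,W_c(dy), \tag{11}
$$

*where $x=(1,c^T)^T$ and each measure $W_c$ is invariant under translation by $\Delta$.*

Equation (8) has the form of a sensitivity model for unmeasured confounding (Robins et al., 2000). Identification through non-normality or heteroscedasticity is familiar when it is assumed deliberately (Shimizu et al., 2006; Liu et al., 2023). Here it follows from two models that were adopted only as nuisance specifications.

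## 7 Numerical Study

We give three illustrations, each computed from closed forms rather than by simulation.

First, the initial design of Evans et al. (2020) has $\lambda_1=0.5$, $\phi_2=0.21/0.51$, $\phi_1=0.215-0.38\phi_2$ and $\sigma^2=0.43-0.21\phi_2$. Formula (4) gives $\delta=0.275$, exactly the treatment coefficient of their outcome regression.

Second, suppose that there is no $C$, that $p=1/2$, that $\pi$ is constant, and that $\operatorname{var}(U)=\kappa=1$. Let $\mathcal J$ be the Fisher information for location of $U$. Then $b=1$, $V=1/4$ and $v=4/\pi$, so the bound is $4/\{\mathcal J-1+4\pi/(1+\pi)\}$.

| Distribution of $U$ | $\pi=1$ | $\pi=0.1$ | $\pi=0.01$ | $\pi\to0$ |
|---|---|---|---|---|
| Normal | 2 | 11 | 101 | $\infty$ |
| Logistic | 1.91 | 8.69 | 29.4 | 41.4 |
| Laplace | 1.33 | 2.93 | 3.85 | 4 |

Third, we examine the bias that the paradox can cause. Let $A$ and $Y$ be independent fair coins, and let $L=\beta(Y-A/4)+\varepsilon$ with independent standard normal $\varepsilon$. The imputation model (2) is correct. Weight the controls proportionally to $e^{\lambda L}$, choosing $\lambda$ to match the treated mean of $L$ (Hainmueller, 2012). The balance equation is $\beta\operatorname{expit}(\lambda\beta)+\lambda=\beta/4$, so the limit $\delta^*$ of the estimated effect solves

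$$
\delta^*=\tfrac12-\operatorname{expit}\{\beta^2(\delta^*-\tfrac14)\}.
$$

The true effect on the treated is

$$
\tfrac12-E\big[\operatorname{expit}\{\beta^2(Y-\tfrac34)+\beta\varepsilon\}\big].
$$

As $\beta\to0$, both equal $\beta^2/16+O(\beta^4)$, so the bias is negligible for a weak confounder. As $\beta\to\infty$, overlap deteriorates, the true effect tends to $0$, and $\delta^*$ tends to $1/4$.

## 8 Discussion

The assumption that the imputation and propensity models are both correct is usually read as an assumption about nuisance parameters. For the standard models and a continuous confounder, it is an assumption about the causal effect. It asserts a constant shift for a real-valued outcome, and no effect for a binary one. Consistency theorems that invoke it remain true, but with these models they cover no alternative to the null for a binary outcome. This makes precise the concern raised by Evans et al. (2020).

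Misspecification need not produce large bias, as the last example shows. An analyst who wants coherent models for a binary outcome can use (9), or can derive the imputation distribution from a joint model that includes the propensity score. We regard Results 7 and 8 mainly as measures of the strength of the hidden assumption, and do not recommend leaving confounders unmeasured.

We have assumed that the two models use the same covariates $C$. Auxiliary variables that appear only in the imputation model need a separate analysis. Results 1–6 concern the full-data distribution, so with several incomplete confounders they apply to each conditional model of a chained-equations procedure, with the other confounders included in $C$. The efficiency bound under general missingness patterns remains open.

# Supplementary Materials

We condition on $C=c$ and suppress it, except where strata are compared.

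## A Factorization of the Full Data Distribution

**Lemma 1.** *Suppose that $t(dl\mid a,y)=e^{\theta_a(y)l}B_a(dl)/N_a(y)$, where $B_1(dl)=e^{q(l)}B_0(dl)$. Define*

$$
\rho_a(dy)=\frac{\operatorname{pr}(A=a,Y\in dy)}{N_a(y)},\qquad M_a(l)=\int e^{\theta_a(y)l}\rho_a(dy).
$$

*For $B_0$-almost every $l$, we have $0<M_a(l)<\infty$ and*

$$
\omega(l)=e^{q(l)}\frac{M_1(l)}{M_0(l)},\qquad \operatorname{pr}(Y_a\in dy\mid L=l)=\frac{e^{\theta_a(y)l}\rho_a(dy)}{M_a(l)}. \tag{S1}
$$

*The latter distribution has support $S_a$. If $L$ is continuous, then $M_a$ is finite and analytic on $D$, and for $l$ and $l+z$ in $D$,*

$$
E[e^{z\theta_a(Y_a)}\mid L=l]=M_a(l+z)/M_a(l). \tag{S2}
$$

*Proof.* The joint distribution is

$$
\operatorname{pr}(A=a,Y\in dy,L\in dl)=e^{\theta_a(y)l}\rho_a(dy)B_a(dl).
$$

Hence $\int M_a\,dB_a=\operatorname{pr}(A=a)\in(0,1)$, so $M_a$ is positive and almost everywhere finite. Bayes' rule and Assumptions 1–3 give (S1). The second distribution in (S1) is equivalent to that of $Y$ given $A=a$, so it has the same support.

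The set where $M_a$ is finite is convex. In the continuous case it is dense in $D$, and therefore contains $D$. A Laplace transform is analytic in the interior of its domain, and (S2) follows from (S1). ∎

Model (1) is the case $q(l)=\gamma_1l$ and $\theta_a(y)=\gamma_2y$. For binary $Y$, (S1) gives (9) with $e^{\nu_a}=\rho_a\{1\}/\rho_a\{0\}$.

## Proof of Result 1

Analyticity and (5) follow from (S1) and (S2). Differentiating the logarithm of (5) at $z=0$ gives (6).

By (6), $\partial_lr=\gamma_2(\tau-\delta)$, which is integrable. Let $\varepsilon=L-E[L\mid A,Y,C]$. Under (2), Gaussian integration by parts gives

$$
E[r\varepsilon\mid A,Y,C]=\sigma^2E[\partial_lr\mid A,Y,C]=\phi_2E[\tau-\delta\mid A,Y,C].
$$

The Cauchy–Schwarz inequality yields (7). ∎

## Proof of Result 2

(a) Under (3), the right side of (5) is $e^{z\gamma_2\delta}$. Thus $Y_1$ and $Y_0+\delta$ have the same conditional moment generating function near zero, and hence the same conditional distribution. This implies $\tau=\delta$. Finally, if $\tau=\delta$, integrating (6) over $D$ gives (3).

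(b) Suppose that both models hold, and put $U=Y-\delta A$. By part (a), $U\perp A\mid L,C$. Therefore

$$
\operatorname{pr}(A=1,U\in du,L\in dl\mid C)=\omega(l,C)\operatorname{pr}(A=0,U\in du,L\in dl\mid C).
$$

Given $A=0$, $U$ and $C$, the variable $L$ is $N(\mu,\sigma^2)$, where $\mu=\phi_0+\phi_2U+\phi_3^TC$. Integrating over $l$ shows that the odds of treatment given $(U,C)$ are

$$
\exp(\lambda_0+\lambda_2^TC+\lambda_1\mu+\lambda_1^2\sigma^2/2),
$$

which is (8).

Conversely, the construction satisfies (2) by definition. Since $\phi_1+\delta\phi_2=\lambda_1\sigma^2$, it gives $L\mid A,U,C\sim N(\mu+\lambda_1\sigma^2A,\sigma^2)$. The likelihood ratio of $A=1$ to $A=0$ is $\exp\{\lambda_1(L-\mu)-\lambda_1^2\sigma^2/2\}$. Multiplying by the odds in (8) shows that the odds given $(L,U,C)$ are $\exp(\lambda_0+\lambda_1L+\lambda_2^TC)$. These do not involve $U$, so (3) holds. ∎

## Proof of Result 3

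(a) Result 2 and Lemma 1 give $S_1(C)=S_0(C)+\delta$. A common finite endpoint forces $\delta=0$, and Result 2 then gives the null.

(b) Apply Lemma 1 with $\theta_a(y)=k_ay$, where $k_a=\beta_a/\sigma_a^2$, and with $B_a(dl)=\exp\{-(l-\alpha_a)^2/(2\sigma_a^2)\}\,dl$. Then $q$ is a polynomial. By (S1), the analytic function $\log(M_1/M_0)$ is a polynomial on an interval, and hence on all of $\mathbb R$. Its derivative is $E[k_1Y_1-k_0Y_0\mid L=l]$, which is bounded and therefore equals a constant $d$.

By (S2), $k_1Y_1$ and $k_0Y_0+d$ have the same distribution given $L$. Let $y_-\le y_+$ be the common endpoints. If they coincide, the null is immediate. Otherwise, because $k_0k_1>0$, we have $k_1y_\pm=k_0y_\pm+d$. It follows that $k_1=k_0$ and $d=0$.

(c) Put $r_a(c)=\operatorname{pr}(Y=1\mid A=a,C=c)$. By (3), the distribution of $L$ among the treated in stratum $c$ is its distribution among the controls, tilted by $e^{\lambda_1L}$. In particular, $E[e^{\lambda_1\varepsilon}]<\infty$.

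Apply this tilt to the joint distribution of $(Y,\varepsilon)$ among the controls. The two variables remain independent. The error acquires a characteristic function $g_0$ that does not depend on $c$, and the risk becomes

$$
\tilde r_0(c)=\frac{r_0(c)e^{\lambda_1\phi_2}}{1-r_0(c)+r_0(c)e^{\lambda_1\phi_2}},
$$

which is not constant. Let $g_1$ be the characteristic function of $\phi_1+\varepsilon$, and let $w=e^{iu\phi_2}-1$. Equating the two characteristic functions of $L-\phi_3(c)$ gives

$$
g_1(u)\{1+r_1(c)w\}=g_0(u)\{1+\tilde r_0(c)w\}. \tag{S3}
$$

Neither $g_0$ nor $g_1$ vanishes near zero. For two strata $c$ and $c'$ we therefore have

$$
\{1+r_1(c)w\}\{1+\tilde r_0(c')w\}=\{1+r_1(c')w\}\{1+\tilde r_0(c)w\}
$$

for infinitely many $w$. Comparing coefficients shows that the unordered pairs $\{r_1(c),\tilde r_0(c')\}$ and $\{r_1(c'),\tilde r_0(c)\}$ are equal. Choosing $c'$ with $\tilde r_0(c')\ne\tilde r_0(c)$ gives $r_1(c)=\tilde r_0(c)$.

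Now (S3) gives $g_1=g_0$ outside a discrete set, and hence everywhere. So the *joint* distribution of $(Y,L)$ among the treated is the $e^{\lambda_1L}$-tilt of that among the controls. A tilt by a function of $L$ does not change the distribution of $Y$ given $L$, so the null holds. ∎

## Proof of Result 4

We use Descartes' rule for exponential sums (Pólya and Szegő, 1976, Part V). If $x_1<\dots<x_m$ and the real numbers $c_j$ are not all zero, then $\sum_jc_je^{x_jz}$ has no more real zeros than $(c_1,\dots,c_m)$ has sign changes.

By (S1), model (3) says that

$$
\sum_j\rho_1\{y_j\}e^{y_jz}-e^{\lambda_0}\sum_j\rho_0\{y_j\}e^{(y_j+\delta)z}=0 \tag{S4}
$$

at $z=\gamma_2l$ for $B$-almost every $l$. By continuity, this holds at every support point of $B$.

(a) The sum has at most $2J$ distinct exponents and at least $2J$ zeros, so it vanishes identically. Thus $\rho_1$ is a multiple of the translate of $\rho_0$ by $\delta$. The two measures have the same finite support, so $\delta=0$ and $\rho_1\propto\rho_0$. By (S1), the null holds.

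(b) Enlarge the $K$ values of $z$ to a set of exactly $2J-1$ points. A homogeneous system of $2J-1$ equations in $2J$ unknowns has a nonzero solution. Hence some nonzero combination of the $2J$ exponentials in (S4) vanishes at all these points. By Descartes' rule, its coefficients are nonzero and alternate in sign.

The condition on $\delta$ makes the exponents $y_j$ and $y_j+\delta$ interlace. After a change of overall sign, the coefficients therefore define positive measures $\rho_1$ and $\rho_0$ that satisfy (S4). The distribution

$$
\operatorname{pr}(A=a,Y=y,L=l)\ \propto\ e^{(\gamma_1a+\gamma_2y)l}\rho_a\{y\}B\{l\}
$$

satisfies (1) and (3). Under the null, (S1) would give $\rho_1\propto\rho_0$. Then (S4) would make $e^{\gamma_2\delta l}$ constant on at least two points, which is impossible. ∎

## Proof of Result 5

Because $\phi_2\ne0$, the conditional mean in (2) can have any distribution within each arm. Compatibility therefore means that $\omega=f_1/f_0$, where each $f_a$ is a location mixture of $N(0,\sigma^2)$ with a nonzero finite mixing measure. Such a mixture is analytic. Restricting the mixing measure to a bounded set and applying Jensen's inequality gives

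$$
f_a(l)\ge k_a\exp\{-(l-m_a)^2/(2\sigma^2)\} \tag{S5}
$$

for some $k_a>0$ and $m_a$.

*Parts (a) and (c).* By analyticity, a compatible spline is a single polynomial. Both $\omega f_0$ and $f_1/\omega$ must be integrable. By (S5), this excludes polynomials of degree three or more, and quadratics with $2\sigma^2|\lambda_{11}|\ge1$. It also excludes $\omega=\exp(e^{\lambda_0+\lambda_1l})-1$ when $\lambda_1\ne0$.

If $2\sigma^2|\lambda_{11}|<1$, choose $v_0,v_1>\sigma^2$ with $1/v_0-1/v_1=2\lambda_{11}$. Multiples of normal densities with these variances and suitable means have the required ratio. This includes constant $p$.

*Part (b).* Assume that $\lambda_1\ne0$, and change variables to $T=\lambda_0+\lambda_1L$. The mixtures now have kernel variance $\eta=\sigma^2\lambda_1^2$.

Suppose that $\eta<1$. Let $T\sim N\{0,\eta/(1-\eta)\}$, let $Z$ be $T$ plus independent standard normal noise, and let $A=1(Z>0)$. Then $\operatorname{pr}(A=1\mid T)=\Phi(T)$ and $T\mid Z\sim N(\eta Z,\eta)$. Both arms are mixtures of the required form.

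Now suppose that $\eta\ge1$ and that the models are compatible. We adapt the argument of Hardy (1933). Normalize $f_0$ and $f_1$ so that $f=f_0+f_1$ is the density of $T$. Both $f$ and $f_1$ are also location mixtures of $N(0,1)$. They extend to entire functions of $z=x+iy$ that satisfy

$$
|f(z)|\le e^{y^2/2},\qquad |f_1(z)|\le e^{y^2/2},\qquad f_1(z)=f(z)\Phi(z).
$$

Since $\Phi(iy)=\frac12+i\Phi'(0)\int_0^ye^{u^2/2}du$, there is $k>0$ with $|\Phi(iy)|\ge ke^{y^2/2}/(1+|y|)$. Hence $|f(iy)|\le(1+|y|)/k$.

On the closed first quadrant, define

$$
g_\epsilon(z)=f(z)e^{i\epsilon z^2}/(1+z),\qquad \epsilon>0.
$$

We have $|g_\epsilon(z)|\le e^{y^2/2-2\epsilon xy}$, which is at most $1$ when $0\le y\le4\epsilon x$. On the imaginary axis, $|g_\epsilon|\le\sqrt2/k$.

The remaining sector is narrower than a right angle, and $g_\epsilon$ grows with order at most two there. By the Phragmén–Lindelöf theorem, $|g_\epsilon|\le\max(1,\sqrt2/k)$ throughout the quadrant. Letting $\epsilon\to0$ gives $f(z)=O(1+|z|)$ there. The bounds on $f$ are symmetric, so the same holds in the other quadrants. By Liouville's theorem $f$ is affine, and so it cannot be a probability density on $\mathbb R$. ∎

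## Proof of Result 6

Write $T_a\mu=\int t_{ay}\,\mu(dy)$ and $\mu_a(dy)=\operatorname{pr}(A=a,Y\in dy)$. Up to normalization, the joint distributions with conditionals $p$ and $t$ correspond to the nonzero finite solutions of

$$
T_1\mu_1=\omega\,T_0\mu_0. \tag{S6}
$$

Suppose that $g$ exists, so that $\omega t_{0y}=k(y)t_{1,g(y)}$ with $0<k(y)<\infty$. By injectivity, (S6) holds exactly when $\mu_1$ is the image of $k\mu_0$ under $g$. Either measure can therefore be any nonzero finitely supported measure. Moreover, for every solution,

$$
\operatorname{pr}\{A=1,\ g^{-1}(Y)\in dy,\ L\in dl\}=\omega(l)\operatorname{pr}(A=0,\ Y\in dy,\ L\in dl).
$$

Conditioning on $L$ shows that $Y_1$ has the distribution of $g(Y_0)$.

Conversely, suppose that both arms are free. Taking point masses in (S6) gives nonzero finite measures $H(y,\cdot)$ and $H'(y',\cdot)$ with

$$
\omega t_{0y}=T_1H(y,\cdot),\qquad \omega^{-1}t_{1y'}=T_0H'(y',\cdot).
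$$

These are Borel kernels, because an injective Borel map between standard Borel spaces has a Borel inverse on its range (Kechris, 1995, Section 15). Substitution gives

$$
t_{0y}=T_0\Big\{\int H'(y',\cdot)\,H(y,dy')\Big\}.
$$

The measure in braces has mass one, so by injectivity it is the point mass at $y$. Hence $H'(y',\cdot)$ is concentrated at $y$ for some $y'$, and $t_{1y'}\propto\omega t_{0y}$. By injectivity again, $H(y,\cdot)$ is concentrated at this $y'$. Thus $g(y)=y'$ is well defined and Borel. Exchanging the arms gives its inverse.

Finally, let $g_\lambda$ be the bijection for slope $\lambda$. Then $e^{\lambda l}t_{0y}\propto t_{1,g_\lambda(y)}=t_{0,\,g_0^{-1}(g_\lambda(y))}$, so the family is closed under tilting. ∎

## Proof of Result 7

(a) By Result 2(b), the observed-data likelihood is

$$
f(U\mid C)f(C)\;e(U,C)^A\{1-e(U,C)\}^{1-A}\;\pi^R(1-\pi)^{1-R}\;t(L\mid A,Y,C;\vartheta)^R,
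$$

with $U=Y-\delta A$. Finite Fisher information makes the location shift differentiable in quadratic mean. Since $\partial\xi/\partial\delta=\kappa$, the scores are

$$
S_\delta=es+(A-e)(s+\kappa U),\qquad S_\zeta=(A-e)X,\qquad S_\vartheta=RS_t+(A-e)U\dot\xi .
$$

The scores for $F$ span all mean-zero square-integrable functions of $(U,C)$, including $es$. The scores for $\pi$ have the form $(R-\pi)k(A,Y,C)$. These two classes, the functions $(A-e)k(U,C)$, and $RS_t$ are mutually orthogonal. The squared distance from $S_\delta$ to the nuisance tangent space is therefore

$$
I=\min_{\alpha,d}\Big\{\|s+\kappa U-\alpha^TX-(d^T\dot\xi)U\|^2+d^TE[RS_tS_t^T]d\Big\}.
$$

The matrix $E[RS_tS_t^T]$ is nonsingular, because $\pi>0$ and $(X,A,Y)$ are linearly independent. Also $\dot\xi\ne0$, because $\partial\xi/\partial\phi_1=\phi_2/\sigma^2$. Fixing $w=d^T\dot\xi$ and minimizing over the other coordinates gives

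$$
I=\min_w\{I_0+V(b+\kappa-w)^2+w^2/v\},
$$

which equals (10).

If $I_0=0$, the absolutely continuous function $fe$ satisfies $\partial_u(fe)=-(a^Tx+bu)fe$ almost everywhere. Hence $fe\propto\exp(-bu^2/2-ua^Tx)$, and integrability requires $b>0$. This also proves that $I>0$ in every case. Together with (2), it makes $(U,L)$ jointly normal given $A=1$ and $C$, with affine means and constant covariance. Since $U\perp A\mid L,C$, the outcome follows a main-effects normal linear regression.

Conversely, suppose that it does. The density of $Y$ given $A=1$ and $C=c$ is proportional in $y$ to $f(y\mid A=1,l,c)/t(l\mid1,y,c)$. It is therefore normal with affine mean and constant variance, so $s^\perp=0$.

(b) The starting estimator is a two-step M-estimator. Its second step has a strictly concave limiting criterion that is maximized at the truth, so it is $n^{1/2}$-consistent. The vector $G$ has mean zero and is continuously differentiable in the parameters. The fourth-moment condition gives local integrable envelopes for its derivative and for $GG^T$.

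Let $\Gamma$ be the expected derivative of $G$, and let $\Omega=E[GG^T]$. When $\Gamma$ has full column rank, the one-step estimator is asymptotically normal with covariance $(\Gamma^T\Omega^{-1}\Gamma)^{-1}$ (Newey and McFadden, 1994, Section 3.4).

Differentiating $E[G]=0$ gives $\Gamma=-E[GS^T]$, where $S$ stacks the three scores above. Thus $\Gamma^T\Omega^{-1}\Gamma$ is the Gram matrix of their projections on the span of $G$. This projection fixes $S_\zeta$ and $S_\vartheta$, removes $es$, and replaces $s^\perp$ by its projection on the span of $(X,U,h)$. The minimization in part (a) shows that the Schur complement for $\delta$ is $I_h$. When $I_h>0$, this gives both full rank and the stated variance. The admissible functions $h$ are dense for $\|\cdot\|$, so $\sup_hI_h=I$. ∎

For the comparison that follows Result 7, the variance of the nonparametric efficient influence function (Evans et al., 2020, Section 2.2) is at least

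$$
\operatorname{pr}(A=1)^{-2}\,E\big[A(\pi^{-1}-1)\operatorname{var}\{E(Y_0\mid L,C)\mid A,Y,C\}\big].
$$

By (S1), $\partial_lE(Y_0\mid l,c)=\gamma_2\operatorname{var}(Y_0\mid l,c)\neq0$, so the inner variance is positive. Replacing $\pi$ by $\epsilon\pi$ makes this expression grow at least at the rate $1/\epsilon$. In (10), it only replaces $v$ by $v/\epsilon$.

## Proof of Result 8

Let $Q_a(dy)=\operatorname{pr}(A=a,Y\in dy\mid C=c)$. By Result 2(b), a distribution of $(A,Y,C)$ arises from $\mathcal M$ with effect $\delta$ exactly when

$$
Q_1(\delta+du)=e^{\zeta^Tx+\xi u}Q_0(du) \tag{S7}
$$

for some $(\zeta,\xi)$. Every triple $(\delta,\zeta,\xi)$ is available: take $\phi_2=\sigma=1$, $\lambda_1=\xi$ and $\phi_1=\xi-\delta$, and solve (8) for $\lambda_0$ and $\lambda_2$.

Suppose that (S7) holds for two effects that differ by $\Delta>0$. Eliminating $Q_1$ gives

$$
Q_0(\Delta+du)=e^{\alpha^Tx-ku}Q_0(du) \tag{S8}
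$$

for constants $\alpha$ and $k$. Put

$$
q(u)=-\frac{ku^2}{2\Delta}+\Big(\frac{\alpha^Tx}{\Delta}+\frac k2\Big)u.
$$

Then $q(u+\Delta)-q(u)=\alpha^Tx-ku$, so $W_c=e^{-q}Q_0$ is a nonzero measure that is invariant under translation by $\Delta$. Since $Q_0$ is finite, $k$ must be positive. Completing the square gives (11).

Conversely, (11) implies (S8) for suitable $\alpha$ and $k$. Combining (S7) and (S8) gives

$$
Q_1(\delta+\Delta+du)=\exp\{(\zeta+\alpha)^Tx+\xi\Delta+(\xi-k)u\}\,Q_0(du).
$$

This is (S7) with effect $\delta+\Delta$, so $\delta$ is not identified. ∎
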